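# Empirical Canonical Analysis up to Orders Proportional to the Sample Size

Claude

*Autonomous unpublished manuscript*

**Summary :** The canonical correlation coefficients of a pair (X,Y) are the singular values of its matrix of higher order correlation coefficients. We find the limits of their empirical versions, computed from ranks with trigonometric scores, when the orders are proportional to the sample size n. We assume no smoothness, only an optimal tail condition on the dependence density, satisfied by every $\phi^2$-bounded law. In particular, relations g(X)=g'(Y) are detected as long as the sum of the two orders is at most $(1-\varepsilon)n$. These results follow from a strong convergence theorem, giving the outliers and their multiplicities, for the two cyclic permutations which order the sample.

**Résumé :** Nous déterminons la limite des corrélations canoniques empiriques lorsque le nombre de fonctions orthogonales est proportionnel à la taille de l'échantillon, sous une condition de queue optimale et sans hypothèse de régularité.

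**Key Words :** Higher order correlation coefficients, canonical analysis, maximal correlation, functional dependence, ranks, random permutations, strong convergence.

## 1 Introduction

Blacher [4] describes the dependence between X and Y by the matrix of the coefficients $\rho_{i,j}=\mathbb E\{P_i(X)Q_j(Y)\}$, $i,j\ge1$, where $\{P_i\}$ and $\{Q_j\}$ are orthonormal bases with $P_0=Q_0=1$. This matrix has the singular value 1 exactly when a nontrivial relation $g(X)=g'(Y)$ holds. He obtains the asymptotic law of its empirical $h\times k$ corner for fixed h and k, and leaves growing orders largely open. But no fixed corner can detect every relation. We determine how large h and k may be, and what the empirical canonical analysis then converges to.

**Notations 1.1** *Let $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ have laws $\mu,\mu'$, and a joint density f with respect to $\mu\otimes\mu'$. Except in section 8.2, we suppose that*

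$$t\,\mathbf P\{f(X,Y)>t\}\to0\quad\text{as }t\to\infty.\tag{H}$$

*We set $Tg(x)=\int f(x,y)g(y)\mu'(dy)$. This operator is compact (theorem 2.1). Its singular values $1=\rho_0\ge\rho_1\ge\dots$, completed by zeros if necessary, are the canonical correlation coefficients.*

Thus $\rho_1$ is the maximal correlation. Condition (H) holds for every $\phi^2$-bounded law in the sense of Lancaster [19], that is, whenever $f\in L^2(\mu\otimes\mu')$.

**Notations 1.2** *Let $(X_\ell,Y_\ell)$, $1\le\ell\le n$, be an i.i.d. sample, and let $R_\ell,R'_\ell$ be the ranks of $X_\ell,Y_\ell$. Vectors are ordered through any fixed Borel injection into $\mathbb R$, and ties are broken independently at random.*

*Let $P_0=1$, $P_{2i-1}(x)=\sqrt2\cos(2\pi ix)$ and $P_{2i}(x)=\sqrt2\sin(2\pi ix)$. For even $h,k<n$, we denote by $\hat\rho^n_1\ge\hat\rho^n_2\ge\dots$ the singular values of the matrix*

$$\hat\rho^n_{i,j}=\frac1n\sum_{\ell=1}^nP_i(R_\ell/n)P_j(R'_\ell/n),\qquad1\le i\le h,\quad1\le j\le k.$$

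*We write "w.h.p." for "with probability tending to 1".*

These scores are exactly orthonormal for the empirical measures. Suppose that $h/n\to\alpha>0$ and $k/n\to\beta>0$, with $\alpha+\beta<1$. We shall prove (theorem 6.2) that, for every $j\ge1$,

$$\hat\rho^n_j\xrightarrow{P}\Phi_{\alpha,\beta}(\rho_j),\tag{1}$$

where

$$\Phi_{\alpha,\beta}(\rho)=\frac{\sqrt{(\alpha+(1-\alpha)r^2)(\beta+(1-\beta)r^2)}}{r},\qquad r=\max(\rho,\rho_c),\qquad\rho_c^4=\frac{\alpha\beta}{(1-\alpha)(1-\beta)}.$$

Moreover, $\hat\rho^n_j$ is consistent whenever $h,k\to\infty$ with $h,k=o(n)$. Since $\Phi_{\alpha,\beta}(\rho)=1$ only for $\rho=1$, the criterion for $g(X)=g'(Y)$ remains valid on the sample up to $h+k=(1-\varepsilon)n$. It cannot go further, because $\hat\rho^n_1=1$ for every sample when $h+k\ge n$.

Formula (1) is one case of a theorem about every polynomial in the two orderings of the sample.

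**Notations 1.3** *Let $U_n$ be the permutation matrix which sends each observation to the next one in the order of the X's, and the last one to the first. Define $V_n$ likewise from the Y's.*

*Let $\Gamma$ be the free group on u,v, with identity e and left regular representation $\lambda$. Let $S_n$ be the representation given by $S_n(u)=U_n$ and $S_n(v)=V_n$. A polynomial is a finite sum $a=\sum a_ww$, with $w\in\Gamma$ and $a_w\in\mathbb C$.*

*For a bounded self-adjoint operator A, let $\Lambda_0(A)\ge\Lambda_1(A)\ge\dots$ be its min-max values, counted from the top. For a matrix, they are the eigenvalues.*

**Notations 1.4** *Let $\mathcal H=\mathbb C\xi\oplus\ell^2(\Gamma)$, with $\|\xi\|=1$, and let $\mathcal E$ be the plane spanned by $\xi$ and $\delta_e$. For $0\le\rho\le1$, let W be the rotation of $\mathcal E$ which sends $\xi$ to $\eta=\rho\xi+\sqrt{1-\rho^2}\,\delta_e$, extended by the identity on $\mathcal E^\perp$. We define representations of $\Gamma$ by*

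$$\Theta_\rho(u)=1\oplus\lambda(u),\qquad\Theta_\rho(v)=W(1\oplus\lambda(v))W^{-1},\qquad\Theta=\bigoplus_{i\ge0}\Theta_{\rho_i}.$$

**Our main result (theorem 6.1) is that, for every self-adjoint polynomial a and every j,**

$$\Lambda_j(S_n(a))\xrightarrow{P}\Lambda_j(\Theta(a)).\tag{2}$$

So these limits depend on the law only through its canonical correlation coefficients. Condition (H) cannot be replaced by any weaker bound on the tail of f(X,Y) (theorem 8.1).

For example, $A_n=U_n+U_n^*+V_n+V_n^*$ is the adjacency matrix of the 4-regular graph which joins observations that are consecutive in either order. We obtain

$$\Lambda_j(A_n)\xrightarrow{P}\theta_j+\frac3{\theta_j},\qquad\theta_j=\max(1+2\rho_j,\sqrt3).\tag{3}$$

Hence this graph consistently estimates every canonical correlation coefficient above $(\sqrt3-1)/2\approx0.366$, with no basis and no tuning parameter. Like Chatterjee's coefficient [9], which is designed for relations $Y=g(X)$, it is built from consecutive observations.

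Let us compare with earlier work. Nonlinear canonical analysis by smoothing or regularization is studied in [7], [12] and [16]. In linear canonical analysis, the edge $\Phi_{\alpha,\beta}(0)$ goes back to Wachter [25], and the function $\Phi_{\alpha,\beta}$ was found by Bao, Hu, Pan and Zhou [1] for Gaussian vectors (see also [20], [8]). Those models contain a number of independent variables of order $n^2$, and a correlation of finite rank. Here the scores are deterministic, only one permutation is random, and T may have infinite rank.

When X and Y are independent, (3) is Friedman's theorem [15], and (2) is the version for cycles of the theorem of Bordenave and Collins [5]. The closest result with dependence is that of Bowen [6]. He proves convergence of norms for permutations constrained by finitely many colours, and counts the outliers of the adjacency matrix in a symmetric case. Our section 5 treats a variant of his model, also by the polynomial method of [10]. A trace formula for $\Theta_\rho$ gives us the multiplicities for every polynomial. The family $\Theta_\rho$ is a form of the deformation of Julg and Valette [17].

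The main difficulty is to pass from finitely many colours to an arbitrary measurable and unbounded f. Approximating f changes a positive fraction of the sample, and such a change is not small in operator norm. In section 3 we prove that it nevertheless hardly raises the top eigenvalues, provided that small sets of vertices span few edges. In section 4 we deduce this property from (H). Robustness to changes of edges has been studied for community detection, with specially designed matrices or algorithms ([23], [21]). Here it holds for the original operators.

## 2 Elementary properties

We first reduce to uniform margins. After the Borel injection, set $X^*=F_X(X-)+\zeta\,[F_X(X)-F_X(X-)]$, where $F_X$ is the distribution function and $\zeta$ is an independent uniform variable. Define $Y^*$ likewise. These variables are uniform, they determine X and Y, and they produce the ranks. The density of $(X^*,Y^*)$ is f composed with the quantile functions, and its operator is $T\oplus0$. So **from now on X and Y are uniform on [0,1]**. We set

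$$\gamma(t)=\sup_{s\ge t}s\,\mathbf P\{f(X,Y)>s\}.$$

**Notations 2.1** *Divide [0,1] into m equal intervals $I_i$. A step density is a function $\tilde f$ equal to $mc_{i,j}$ on $I_i\times I_j$, where c is a doubly stochastic matrix with rational entries. We denote its operator by $\tilde T$, and the singular values of c by $\tilde\rho_0\ge\dots\ge\tilde\rho_{m-1}$. Completed by zeros, they are those of $\tilde T$.*

**Theorem 2.1** *The operator T is compact. For all $\delta>0$ and $m_0\ge1$, there is a step density, with m a multiple of $m_0$, such that $\|f-\tilde f\|_1\le\delta$ and $\|T-\tilde T\|\le\delta$.*

**Proof** We use a dyadic argument as in [3]. Let $T_t$ have the kernel $f1_{f>t}$. For Borel sets E,F and every $s>0$, the integral of this kernel over $E\times F$ is at most $s|E||F|+\gamma(t)/s$. Hence it is at most $2\sqrt{\gamma(t)|E||F|}$.

Let $g,g'\ge0$ have norm 1 in $L^2$. Split $\langle g,T_tg'\rangle$ according to the sets $\{2^i\le g<2^{i+1}\}$ and $\{2^j\le g'<2^{j+1}\}$. By the Cauchy-Schwarz inequality, the pairs with $|i-j|\le L$ contribute at most $8(2L+1)\sqrt{\gamma(t)}$. For the other pairs, $g(x)g'(y)\le2^{-L}[g(x)^2+g'(y)^2]$, so they contribute at most $2^{1-L}$. Thus $\|T_t\|\to0$. As $T-T_t$ is Hilbert-Schmidt, T is compact.

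Therefore the averages of f on the $m\times m$ grid converge to f both in $L^1$ and in operator norm. Finally, rational matrices are dense among doubly stochastic matrices, by Birkhoff's theorem. ■

**Notations 2.2** *For a polynomial a, we set $|a|=\sum|a_w|$, and $d\ge1$ denotes a bound for the lengths of its words. When a is self-adjoint, b(a) is the maximum of the spectrum of $\lambda(a)$.*

*A set on which $\Gamma$ acts is regarded as a graph, with an edge $(x,ux)$ and an edge $(x,vx)$ for each point x. Loops and multiple edges are counted.*

**Lemma 2.1** *Suppose that each orbit of a $\Gamma$-set contains at most one cycle. Then its permutation representation S satisfies $S(a)\le b(a)$ for every self-adjoint a.*

**Proof** The stabilizers are the fundamental groups of the orbits. They are trivial or cyclic, hence amenable. So S is weakly contained in $\lambda$ ([2], appendices F and G), that is, $\|S(a')\|\le\|\lambda(a')\|$ for every polynomial $a'$. Take $a'=a+|a|e$. ■

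**Notations 2.3** *Given two projections $\Pi,\Pi'$, we obtain $w(\Pi,\Pi')$ from the reduced word w by replacing $u^{\pm1}$ with $\Pi$ and $v^{\pm1}$ with $\Pi'$. Let $\Pi_\xi,\Pi_\eta$ be the orthogonal projections of $\mathcal E$ onto $\mathbb C\xi,\mathbb C\eta$.*

*We set $\kappa(w)=l$ if w is conjugate to $u^{i_1}v^{j_1}\cdots u^{i_l}v^{j_l}$ with nonzero exponents, and $\kappa(w)=0$ if w is conjugate to a power of u or v.*

**Theorem 2.2** *The representations $\Theta_\rho$ have the following properties.*

*(i) The compression of $\Theta_\rho(w)$ to $\mathcal E$ is $w(\Pi_\xi,\Pi_\eta)$. The orbit of $\mathcal E$ spans a dense subspace of $\mathcal H$.*

*(ii) With the convention $0^0=1$, we have $\operatorname{Tr}[\Theta_\rho(w)-0\oplus\lambda(w)]=\rho^{2\kappa(w)}$.*

*(iii) Let $\varphi,\psi$ be bounded Borel functions on the unit circle, with mean zero for the uniform probability. Let $B=\varphi(\Theta_\rho(u))\psi(\Theta_\rho(v))$ and $|\theta|>\|\varphi\|_2\|\psi\|_2$. Then $\ker(B-\theta)$ has dimension 1 if $\theta=\rho^2\varphi(1)\psi(1)$, and dimension 0 otherwise.*

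*(iv) For self-adjoint a, the numbers $\Lambda_j(\Theta(a))$ are the eigenvalues above b(a) of the operators $\Theta_{\rho_i}(a)$ with $\rho_i>0$, arranged in decreasing order and completed by b(a). Only finitely many exceed a given $z>b(a)$.*

**Proof** Let $\mathcal K_u$ be the closed span of the $\delta_g$ such that the reduced word g begins with $u^{\pm1}$. Define $\mathcal K_v$ likewise. For $i\ne0$, the operator $\Theta_\rho(u^i)$ agrees with $\lambda(u^i)$ on $\mathcal K_v$, which it sends into $\mathcal K_u$. It sends $x\in\mathcal E$ into $\Pi_\xi x+\mathcal K_u$. The same holds with $(u,\xi)$ and $(v,\eta)$ exchanged. Moreover, $\delta_{u^i}=\Theta_\rho(u^i)\delta_e$ and $\delta_{v^i}=\Theta_\rho(v^i)W\delta_e$. These facts give (i) by induction.

The operator in (ii) has finite rank. Its trace is invariant under conjugation of w, because $\operatorname{Tr}(AB-A'B')=\operatorname{Tr}(BA-B'A')$ whenever $A-A'$ and $B-B'$ have finite rank. The trace is 1 for powers of u. It is also 1 for powers of v, since $W-1$ has finite rank.

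Now let $w=u^{i_1}\cdots v^{j_l}$. Then $\Theta_\rho(w)=\lambda(w)$ on $\mathcal K_u$, and $\Theta_\rho(w)^*=\lambda(w)^*$ on $\mathcal K_v$. So the diagonal entries outside $\mathcal E$ vanish, and the trace is $\operatorname{Tr}(\Pi_\xi\Pi_\eta)^l=\rho^{2l}$.

For (iii), Fourier expansion shows that $\varphi(\Theta_\rho(u))$ sends $\mathcal K_v$ into $\mathcal K_u$, multiplying norms by $\|\varphi\|_2$. It sends $x\in\mathcal E$ into $\varphi(1)\Pi_\xi x+\mathcal K_u$. The analogous statements hold for $\psi$ and for the adjoints. So B is block triangular on $\mathcal K_u\oplus\mathcal E\oplus\mathcal K_v$. The first and last diagonal blocks have norm $\|\varphi\|_2\|\psi\|_2$, and the middle one is $\varphi(1)\psi(1)\Pi_\xi\Pi_\eta$. This gives (iii).

The operator $\lambda(a)$ commutes with right translations, so all its spectrum is essential. Hence b(a) is also the top of the essential spectrum of $\Theta_\rho(a)$. Next, $\Theta_0$ permutes the basis formed by $-\xi$ and the $\delta_g$. There are two orbits, each a tree with one loop added. Thus $\Theta_0(a)\le b(a)$ by lemma 2.1. Since $\rho\mapsto\Theta_\rho(a)$ is norm continuous and $\rho_i\to0$, we obtain (iv). ■

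## 3 Stability of the eigenvalues

This section is deterministic, and a is a self-adjoint polynomial.

**Notations 3.1** *A finite $\Gamma$-set is $(\varepsilon,s)$-sparse if every set Z of at most s points spans at most $(1+\varepsilon)|Z|$ edges.*

*Let $\mathcal V,\mathcal V'$ be finite $\Gamma$-sets, with permutation representations S,S'. We denote by $\Delta$ the set of points of $\mathcal V\cup\mathcal V'$ which do not belong to both sets, or at which the two actions of one of the letters $u^{\pm1},v^{\pm1}$ differ.*

**Lemma 3.1** *Let $\mathcal V$ be $(\varepsilon,s)$-sparse. Let $\phi$ be a function on $\mathcal V$ such that the set Z of points within distance d of its support has at most s elements. Then*

$$\langle S(a)\phi,\phi\rangle\le\big(b(a)+d|a|\varepsilon\big)\|\phi\|^2.$$

**Proof** Consider the sets of edges spanned by Z in which each component has at most one cycle. They are the independent sets of a matroid, the bicircular matroid. The rank of an edge set E is the number of vertices which it covers, minus the number of its components which are trees. Applying sparseness to the other components gives $|E|\le(1+\varepsilon)\operatorname{rank}(E)$.

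By Edmonds' theorem [13], a nonnegative vector whose sum over each E is at most $\operatorname{rank}(E)$ is a convex combination of indicators of independent sets. So there is a random independent set F which contains each edge with probability $1/(1+\varepsilon)$.

Complete the graph (Z,F) into a $\Gamma$-set by attaching a branch of the Cayley tree at each missing half-edge. Its representation $S_F$ satisfies $S_F(a)\le b(a)$ by lemma 2.1.

Let x be in the support of $\phi$, and let w be reduced, of length at most d. With probability at least $1-d\varepsilon$, the path from x to wx lies in F, and its endpoint is unchanged. Otherwise the new path enters an attached branch and stays there, so $\phi$ vanishes at its endpoint. Therefore

$$\big|\mathbb E\langle S_F(w)\phi,\phi\rangle-\langle S(w)\phi,\phi\rangle\big|\le d\varepsilon\sum_x|\phi(x)\phi(wx)|\le d\varepsilon\|\phi\|^2.$$

Summing over the words of a proves the lemma. ■

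**Theorem 3.1** *Let $L\ge1$ be an integer, and suppose that $\mathcal V$ is $(\varepsilon,5^{L+2d}|\Delta|)$-sparse. Then, for $j<\min(|\mathcal V|,|\mathcal V'|)$,*

$$\Lambda_j(S(a))\le\max\{\Lambda_j(S'(a)),b(a)\}+|a|\Big(d\varepsilon+\frac{2d^2}{L^2}\Big).$$

**Proof** We use the IMS localization formula (cf [11]). For $x\in\mathcal V$, set

$$\vartheta(x)=\frac\pi2\min\Big\{1,\frac{(\operatorname{dist}(x,\Delta\cap\mathcal V)-d)_+}{L}\Big\}.$$

For a unit vector $\phi$, let $\phi_1=\phi\cos\vartheta$ and $\phi_2=\phi\sin\vartheta$. Then $\|\phi_1\|^2+\|\phi_2\|^2=1$, and

$$\langle S(a)\phi,\phi\rangle-\sum_{i=1}^2\langle S(a)\phi_i,\phi_i\rangle=\sum_wa_w\sum_x\big[1-\cos(\vartheta(x)-\vartheta(wx))\big]\phi(x)\overline{\phi(wx)}.$$

The right side has modulus at most $2|a|d^2/L^2$.

The points within distance d of the support of $\phi_1$ are within distance $L+2d$ of $\Delta$. There are at most $5^{L+2d}|\Delta|$ of them, so lemma 3.1 applies to $\phi_1$.

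The support of $\phi_2$ is at distance more than d from $\Delta$. So $\phi_2$ is also a function on $\mathcal V'$, and $\langle S(a)\phi_2,\phi_2\rangle=\langle S'(a)\phi_2,\phi_2\rangle$. This is at most $\Lambda_j(S'(a))\|\phi_2\|^2$ when $\phi_2$ is orthogonal to the first j eigenvectors of $S'(a)$. These are j linear conditions on $\phi$, and the min-max principle concludes the proof. ■

## 4 Sparseness of the sample

We call a kernel $K\ge0$ on $[0,1]^2$ substochastic if its integral in each variable is at most 1. Such kernels act as contractions of every $L^p$, and their compositions are substochastic.

**Lemma 4.1** *Consider a connected simple graph with degrees at most 3 and one more edge than vertices. Each vertex carries a variable in [0,1], and each edge carries a substochastic kernel. Some edges are marked, and their kernels satisfy $\iint K^3\le J$. If every cycle contains at least two marked edges, the integral of the product of all the kernels is at most J.*

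**Proof** Integrate the leaves successively, each giving a factor at most 1. There remain either three paths joining two vertices, or two disjoint cycles joined by a path.

Integrating the inner vertices of a path gives a substochastic kernel K. If the path contains a marked edge, then $\iint K^3\le J$, by contraction in $L^3$. So, if there are three paths and each contains a marked edge, Hölder's inequality gives the result.

Next consider a path, possibly closed, with two marked edges. Cut it at a vertex between them, and let $K_1,K_2$ be the kernels of the two parts. Then $K(x,y)\le\phi_1(x)\phi_2(y)$, where $\phi_1(x)=\|K_1(x,\cdot)\|_2$ and $\phi_2(y)=\|K_2(\cdot,y)\|_2$. Moreover,

$$\int\phi_1^4\le\int\Big(\int K_1(x,z)dz\Big)\Big(\int K_1(x,z)^3dz\Big)dx\le J,$$

and likewise for $\phi_2$.

In each remaining case there are two such paths: the two cycles, or the two paths other than the unmarked one. So the integral is at most $\iint\psi(x)K'(x,y)\psi'(y)\,dx\,dy$, where $K'$ is substochastic and each of $\psi,\psi'$ is a product of two functions of the above type. This is at most $\|\psi\|_2\|\psi'\|_2\le J$. ■

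**Theorem 4.1** *For every $\varepsilon>0$ there is $\delta>0$ such that the sample, with the action of $U_n$ and $V_n$, is $(\varepsilon,\delta n)$-sparse w.h.p.*

**Proof** Fix $\tau\in(0,1/2]$ such that $1024\,\tau^{\varepsilon/2}\le1/2$. Call a connected subgraph with $s\le n/2$ vertices *bad* if it has more than $(1+\varepsilon/2)s$ edges and $f(X_\ell,Y_\ell)\le\tau n/s$ at each of its vertices. We first show that w.h.p. there is no bad subgraph.

Write the number of edges as $s+r-1$. Then $\varepsilon s/2<r-1\le s$, and in particular $r\ge2$. A rooted spanning tree, with its labels and orientations, can be chosen in at most $16^s$ ways. There are at most $4^s$ choices for the origins and labels of the r other edges, $s^r$ for their endpoints, and $n^s$ for the sample indices. Since $U_n$ and $V_n$ are n-cycles, we keep only the choices in which neither the u-edges nor the v-edges contain a cycle.

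Fix such a choice, and condition on the positions $(x_\ell,y_\ell)$ of its vertices. A u-edge from $\ell$ to $\ell'$ defines an arc of $\mathbb R/\mathbb Z$, whose length is the fractional part $\{x_{\ell'}-x_\ell\}$. For the edges to be present, these arcs must be disjoint and must contain none of the other $n-s$ abscissas. If their total length is $L_X$, this has probability at most $\exp(-nL_X/2)$. The same holds for the v-edges, with a total length $L_Y$. So both events occur with probability at most $\exp(-n(L_X+L_Y)/4)$.

Let $K(x,x')=(n/4)\exp(-n\{x'-x\}/4)$ and $f_s=f1_{f\le\tau n/s}$. Both kernels are substochastic. Our choice gives a bad subgraph with probability at most

$$\Big(\frac4n\Big)^{s+r-1}\int\prod_\ell f_s(x_\ell,y_\ell)\prod_{u\text{-edges}}K(x_\ell,x_{\ell'})\prod_{v\text{-edges}}K(y_\ell,y_{\ell'}).$$

The factors form a connected graph on the 2s variables, with degrees at most 3. Mark the edges which carry $f_s$. The unmarked edges form a forest, which we extend to a spanning tree. The r edges left out are marked. Every cycle contains a marked edge, and hence at least two, because the marked edges are exactly those between an abscissa and an ordinate.

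Bound $r-2$ of the edges left out by $\tau n/s$. Apply lemma 4.1 to the rest, with

$$J=\iint f^31_{f\le n}\le\int_0^n2t\,\mathbf P\{f(X,Y)>t\}\,dt=o(n).$$

The expected number of bad subgraphs is then at most

$$\sum_{s,r}64^ss^rn^s\Big(\frac4n\Big)^{s+r-1}\Big(\frac{\tau n}s\Big)^{r-2}J\le\frac{2J}{\tau n}\sum_{s\ge1}s^2\big(1024\,\tau^{\varepsilon/2}\big)^s\longrightarrow0.$$

It remains to remove the truncation. The number of observations with $f(X_\ell,Y_\ell)>\tau n/s$ is binomial, with mean at most $(s/\tau)\gamma(\tau n/s)$. Choose $\delta\le1/2$ such that $24\gamma(\tau/\delta)\le\varepsilon\tau/2$. By Chernoff's bound, for $s\le\delta n$ this number exceeds $\varepsilon s/8$ with probability at most

$$\Big(\frac{24\gamma(\tau n/s)}{\varepsilon\tau}\Big)^{\varepsilon s/8}\le2^{-\varepsilon s/8}.$$

The left side tends to 0 for each fixed s. By dominated convergence, w.h.p. none of these events occurs.

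Now suppose that $s\le\delta n$ points span more than $(1+\varepsilon)s$ edges. Deleting those at which $f>\tau n/s$ removes at most $\varepsilon s/2$ edges. Some remaining component, with $s'\le s$ vertices, has more than $(1+\varepsilon/2)s'$ edges. As $\tau n/s\le\tau n/s'$, it is bad. So w.h.p. there is no such set of points. ■

## 5 Step densities

**Notations 5.1** *Fix a step density, and write $c_{i,j}=M_{i,j}/D$ with integers $M_{i,j}$ and D. The block model of size N is an $m\times m$ table whose cell (i,j) contains $NM_{i,j}$ points. The letter u acts by a uniform permutation within each row, and v by a uniform permutation within each column, all independent. We denote the resulting representation by $\tilde S_N$.*

**Lemma 5.1** *Suppose that $\|f-\tilde f\|_1\le\delta$, and let $N=\lfloor n/(mD)\rfloor$. The block model can be coupled with the sample in such a way that its cell (i,j) is a subset of $I_i\times I_j$ and $|\Delta|\le11\delta n$ w.h.p.*

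**Proof** By maximal coupling, we obtain a sample from $\tilde f$ by replacing, w.h.p., at most $\delta n$ observations. Its cell counts are $NM_{i,j}+O_P(\sqrt n)$. In each cell, delete the last points or add independent uniform points, so as to have exactly $NM_{i,j}$ independent uniform points. Each insertion or deletion affects the two cyclic orders only at that point and at no more than four others.

The abscissas now order each row uniformly, the ordinates order each column uniformly, and all these orders are independent. Cut each of these lists into consecutive pieces, whose lengths are the cycle lengths of an independent uniform permutation of ND objects. Close each piece into a cycle. This gives independent uniform permutations, and affects $O_P(\log n)$ points. ■

**Lemma 5.2** *Let $\phi,\psi$ be constant on the cells. Let $\tilde\Pi_X,\tilde\Pi_Y$ be the conditional expectations given each coordinate under $\tilde f$. Then, for every $w\in\Gamma$,*

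$$(mDN)^{-1}\langle\tilde S_N(w)\phi,\psi\rangle\xrightarrow{P}\langle w(\tilde\Pi_X,\tilde\Pi_Y)\phi,\psi\rangle_{L^2(\tilde f)}.$$

**Proof** The left side is the average of $\phi(x)\overline{\psi(wx)}$. Reveal the paths of the reduced word w from two independent uniform points. Until a point is repeated, each new point is uniform in the current row or column, apart from boundedly many excluded points. A repetition has probability O(1/N). So the two sequences of cells converge in law to two independent Markov chains, with steps $\tilde\Pi_X$ and $\tilde\Pi_Y$. This gives the limit of the mean, and shows that the variance tends to 0. ■

The next lemma adapts Nica's count of fixed points [22].

**Lemma 5.3** *Let $w\ne e$ have length at most q, and let $Q_q(x)=\prod_{0\le l<q}(1-lx/D)^{2m}$. For $N\ge q$, the product $Q_q(1/N)\,\mathbb E\operatorname{Tr}\tilde S_N(w)$ is a polynomial in 1/N of degree at most $(2m+1)q$. Moreover,*

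$$\mathbb E\operatorname{Tr}\tilde S_N(w)\longrightarrow\sum_{l\ge1}\ \sum_{g:\,g^l=w}\chi(g),\qquad\text{where }\chi(g)=\sum_{i<m}\tilde\rho_i^{\,2\kappa(g)}\le m.$$

**Proof** By conjugation we may suppose that w is cyclically reduced. A fixed point of w traces a closed path. Its image is a connected labelled graph with s vertices and $s'\le q$ edges. All degrees are at least 2, so $s\le s'$.

Classify the fixed points by this graph and by the cells of its vertices. The u-edges must stay in a row, and the v-edges in a column. Suppose that there are $s_{i,j}$ vertices in cell (i,j), $t_i$ u-edges in row i, and $t'_j$ v-edges in column j. In terms of falling factorials, the expected number of such fixed points is

$$\frac{\prod_{i,j}(NM_{i,j})_{s_{i,j}}}{\prod_i(ND)_{t_i}\prod_j(ND)_{t'_j}}.$$

This proves the first statement.

The term tends to 0 if $s<s'$, and to $\prod c_{i,j}^{s_{i,j}}$ if $s=s'$. In the latter case the graph is a cycle reading a word g with $g^l=w$. It remains to sum over the cells. A vertex between two edges with the same label contributes 1, since c is doubly stochastic. Each other vertex contributes an entry of c or ${}^tc$, alternately. So the sum is $\operatorname{Tr}(c\,{}^tc)^{\kappa(g)}=\chi(g)$. This includes the case $\kappa(g)=0$, where only the choice of one row or one column remains. ■

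The terms with $l\ge2$ create no outliers. To see this we use an idea of Friedman [14], also used in [10].

**Lemma 5.4** *For every polynomial a there is C such that, for all $p\ge1$,*

$$\sum_{l\ge2}\sum_{g\ne e}|(a^p)_{g^l}|\le Cp^5\|\lambda(a)\|^p.$$

**Proof** The matrix $A(x,y)=a_{x^{-1}y}$ on $\ell^2(\Gamma)$ has norm $\|\lambda(a)\|$. The coefficient $(a^p)_w=A^p(e,w)$ is a sum over walks in the Cayley tree with steps of length at most d. Let $\mathbb B$ be the ball of radius d about e, and let $A_0=A1_{\mathbb B^c}$. Set

$$F_p(w)=\sum_{x,y\in\mathbb B}\big(|A^p(x,wy)|+|A_0^p(x,wy)|\big).$$

Then $\|F_p\|_{\ell^2}\le2|\mathbb B|^2\|\lambda(a)\|^p$.

Let $w=w_1\cdots w_5$ without cancellation, empty factors being allowed, and let $z_i=w_1\cdots w_i$. A walk from e to w visits each ball $z_i\mathbb B$. After its last visit, it stays on the same side of $z_i$ as w, at distance more than d from $z_i$. So it also avoids the preceding balls from then on. Cutting at these last visits therefore gives the identity

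$$A^p(e,w)=\sum_{p_1+\dots+p_5=p}\ \sum_{x_1,\dots,x_4\in\mathbb B}A^{p_1}(e,w_1x_1)\prod_{i=2}^5A_0^{p_i}(x_{i-1},w_ix_i),$$

where $x_5=e$. Hence $|(a^p)_w|\le\sum_{p_1+\dots+p_5=p}\prod_iF_{p_i}(w_i)$.

Write $g=yty^{-1}$ without cancellation, with t cyclically reduced. Apply the bound to $g^l=y\cdot t\cdot t\cdot t^{l-2}\cdot y^{-1}$. Bound the fourth factor by $\|F_{p_4}\|_{\ell^2}$, and sum over y and t by the Cauchy-Schwarz inequality. There are at most $(p+1)^4$ choices of the $p_i$, and only $l\le dp$ contributes. ■

**Theorem 5.1** *Let a be self-adjoint, and let $\varphi$ be a smooth real function which vanishes on a neighbourhood of $(-\infty,b(a)]$. Then*

$$\mathbb E\operatorname{Tr}\varphi(\tilde S_N(a))\longrightarrow\sum_{i<m}\operatorname{Tr}\varphi(\Theta_{\tilde\rho_i}(a)).$$

**Proof** We follow the polynomial method of [10]. After adding a constant to a, we may suppose that $b(a)=\|\lambda(a)\|$. Let $I=[-|a|,|a|]$. Constants depend only on a, m and D.

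First let $\varphi$ be any real polynomial of degree at most q, with $q\ge1$, bounded by 1 on I. By lemma 5.3, for $N\ge dq$,

$$N^{-1}\mathbb E\operatorname{Tr}\varphi(\tilde S_N(a))=\Psi(1/N),$$

where $F=Q_{dq}\Psi$ is a polynomial of degree at most Cq. Also $|\Psi(1/N)|\le mD$.

Let $N_0=C_0q^2$, with $C_0$ a large integer. On $[0,1/N_0]$ we have $1/2\le Q_{dq}\le1$, and Markov's inequality for polynomials gives $\|F'\|_\infty\le2(Cq)^2N_0\|F\|_\infty$. Every point of this interval is within $N_0^{-2}$ of some 1/N with $N\ge N_0$. Hence $\|F\|_\infty\le mD+\frac12\|F\|_\infty$.

Applying Markov's inequality to F, $Q_{dq}$ and their derivatives, we get $|\Psi'|\le Cq^4$ and $|\Psi''|\le Cq^8$ on this interval. Set $\nu(\varphi)=\Psi'(0)$. Taylor's formula gives

$$|\nu(\varphi)|\le Cq^4,\qquad\big|\mathbb E\operatorname{Tr}\varphi(\tilde S_N(a))-mDN\langle\varphi(\lambda(a))\delta_e,\delta_e\rangle-\nu(\varphi)\big|\le\frac{Cq^8}N\tag{4}$$

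for $N\ge N_0$. For $N<N_0$, the second bound follows from the first.

The Chebyshev coefficients of a smooth function decrease faster than any power. Applying (4) term by term, we see that $\nu$ extends to a distribution supported in I, and that the difference in (4) is O(1/N) for every smooth $\varphi$.

Now lemma 5.3 and theorem 2.2 (ii) give, for polynomials $\varphi$,

$$\nu(\varphi)=\sum_{i<m}\operatorname{Tr}\big[\varphi(\Theta_{\tilde\rho_i}(a))-0\oplus\varphi(\lambda(a))\big]-m\langle\varphi(\lambda(a))\delta_e,\delta_e\rangle+\nu'(\varphi),\tag{5}$$

where $\nu'(\varphi)=\sum_{l\ge2}\sum_{g\ne e}\chi(g)\,(\varphi(a))_{g^l}$. For the Chebyshev polynomial of degree q, the operators in brackets have rank O(q+1) and norm at most 2. So, for smooth $\varphi$, their Chebyshev series converge in trace norm. Therefore $\nu'$ also extends to a compactly supported distribution, and (5) holds for smooth $\varphi$.

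A compactly supported distribution $\nu'$ is supported in $[-R,R]$, where $R=\limsup_p|\nu'(x^p)|^{1/p}$ ([10], lemma 4.9). By lemma 5.4, $R\le b(a)$. So, for $\varphi$ as in the statement, $\nu'(\varphi)=0$ and $\varphi(\lambda(a))=0$. The result follows from (4) and (5). ■

## 6 Estimation

**Theorem 6.1** *Suppose that (H) holds. For every self-adjoint polynomial a and every $j\ge0$,*

$$\Lambda_j(S_n(a))\xrightarrow{P}\Lambda_j(\Theta(a)).$$

*Moreover, for every polynomial a, the norm of $S_n(a)$ on the vectors of mean zero converges in probability to $\sup_{i\ge1}\|\Theta_{\rho_i}(a)\|$.*

**Proof** *Lower bound.* In the coupling of lemma 5.1, a fixed word w acts in the same way in both models, except at $O(|\Delta|)$ points. By theorem 2.1, $\delta$ can be taken arbitrarily small. This has two consequences.

First, $n^{-1}\operatorname{Tr}S_n(w)\to0$ in probability for $w\ne e$, by lemma 5.3. So the empirical spectral distribution of $S_n(a)$ converges to the spectral measure of $\lambda(a)$ at $\delta_e$. The support of this measure is the whole spectrum, because the right translates of $\delta_e$ form a basis. Hence

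$$\Lambda_j(S_n(a))\ge b(a)-o_P(1).\tag{6}$$

Secondly, let each of $\phi,\psi$ be a square integrable function of X alone or of Y alone, and evaluate them on the sample. Let $\Pi_X,\Pi_Y$ be the conditional expectations given X and Y. Then

$$n^{-1}\langle S_n(w)\phi,\psi\rangle\xrightarrow{P}\langle w(\Pi_X,\Pi_Y)\phi,\psi\rangle_{L^2(f)}.\tag{7}$$

Indeed, the right side is a matrix coefficient of an alternating product of T and $T^*$, so it is continuous in T. For step functions on a grid of size $m_0$, (7) thus follows from theorem 2.1 and lemmas 5.1 and 5.2. The general case follows by approximation in $L^2$, using the law of large numbers and the unitarity of $S_n(w)$.

For $\rho_i>0$, let $\xi_i,\eta_i$ be the canonical functions, so that $\Pi_X\eta_i(Y)=\rho_i\xi_i(X)$ and $\Pi_Y\xi_i(X)=\rho_i\eta_i(Y)$. Pairs with different indices are orthogonal. By (7) and theorem 2.2 (i), the scalar products among the vectors

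$$n^{-1/2}S_n(w)\xi_i(X),\qquad n^{-1/2}S_n(w)\eta_i(Y)$$

converge to those among the vectors $\Theta_{\rho_i}(w)\xi$ and $\Theta_{\rho_i}(w)\eta$, taken in the i-th summand of $\Theta$.

Fix $z>b(a)$ outside the spectrum of $\Theta(a)$. Let r and $r_n$ be the numbers of eigenvalues above z of $\Theta(a)$ and $S_n(a)$. By theorem 2.2 (i) and (iv), r is finite, and the corresponding eigenvectors lie in the closed span of the above vectors. This also holds when $\rho_i=1$, since $\Theta_1=1\oplus\lambda$ and the only possible eigenvector is $\xi$.

So there is an r-dimensional space of finite combinations of these vectors on which the Rayleigh quotient exceeds z. The same combinations, formed on the sample, show that $r_n\ge r$ w.h.p.

*Upper bound.* Choose $\varepsilon_0>0$ such that $[z-3\varepsilon_0,z]$ lies above b(a) and misses the spectrum of $\Theta(a)$. Then make the following choices, in this order.

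1. Take $\varepsilon$ and L such that the error term in theorem 3.1 is at most $\varepsilon_0$.
2. Take $\delta_0$ such that the sample is $(\varepsilon,\delta_0n)$-sparse w.h.p. (theorem 4.1).
3. Take $\delta$ such that $11\cdot5^{L+2d}\delta\le\delta_0$, and such that $|\rho-\rho'|\le\delta$ implies $\|\Theta_\rho(a)-\Theta_{\rho'}(a)\|\le\varepsilon_0$.
4. Take a step density as in theorem 2.1, and the coupling of lemma 5.1.

Let $\tilde r_n$ be the number of eigenvalues of $\tilde S_N(a)$ above $z-\varepsilon_0$. By theorem 3.1, w.h.p.,

$$r\le\min(r_n,r+1)\le\tilde r_n.\tag{8}$$

Since $|\rho_i-\tilde\rho_i|\le\delta$, the operator $\bigoplus_{i<m}\Theta_{\tilde\rho_i}(a)$ has at most r eigenvalues above $z-2\varepsilon_0$. Apply theorem 5.1 to a smooth function lying between the indicators of $[z-\varepsilon_0,\infty)$ and $(z-2\varepsilon_0,\infty)$. We get $\limsup\mathbb E\tilde r_n\le r$.

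As in [6], the bound in mean and the lower bound together determine the count. By (8), the nonnegative integer $\tilde r_n$ is at least r w.h.p., so it equals r w.h.p. Then (8) gives $r_n=r$ w.h.p.

This holds for every z as above, and with (6) it proves the first statement. For the second, apply (6) and the equality of the counts to $a^*a$, and remove on each side one copy of the trivial representation. ■

**Theorem 6.2** *Suppose that (H) holds, and fix $j\ge1$.*

*(i) If $h/n\to\alpha>0$ and $k/n\to\beta>0$, with $\alpha+\beta<1$, then $\hat\rho^n_j\xrightarrow{P}\Phi_{\alpha,\beta}(\rho_j)$.*

*(ii) If $h,k\to\infty$ and $h,k=o(n)$, then $\hat\rho^n_j\xrightarrow{P}\rho_j$.*

**Proof** Let $1_\alpha$ be the indicator of the arc of the unit circle on which the argument lies in $[-\pi\alpha,\pi\alpha]$. The projections onto the two spaces of scores, constants included, are $H_n=1_{h/n}(U_n)$ and $K_n=1_{k/n}(V_n)$. By the decomposition of two subspaces into principal angles, $\Lambda_j(H_n+K_n)=1+\hat\rho^n_j$.

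We first study $H=1_\alpha(\Theta_\rho(u))$ and $K=1_\beta(\Theta_\rho(v))$. In $\lambda$, the corresponding projections are free, with traces $\alpha$ and $\beta$. The norm of their product is

$$\sigma_+=\sqrt{\alpha(1-\beta)}+\sqrt{\beta(1-\alpha)}=\Phi_{\alpha,\beta}(0)$$

([24], section 3.6), so the norm of their sum is $1+\sigma_+$. By finite rank perturbation, $1+\sigma_+$ is the top of the essential spectrum of $H+K$.

Set $B=(H-\alpha)(K-\beta)$, $C=H+K-1$ and $s=\sqrt{\alpha(1-\alpha)\beta(1-\beta)}$. Then $s^2B^{-1}=(K-1+\beta)(H-1+\alpha)$, and expansion gives

$$C^2=\alpha+\beta-2\alpha\beta+B+s^2B^{-1}.$$

For $\sigma\in(\sigma_+,1]$, define $\theta>s$ by

$$\sigma^2=\alpha+\beta-2\alpha\beta+\theta+s^2/\theta.\tag{9}$$

We claim that $\ker(C-\sigma)$ and $\ker(B-\theta)$ have the same dimension. Both lie in $\ker(C^2-\sigma^2)$, which is invariant under H and K.

If $\sigma<1$, this space is an orthogonal sum of invariant planes, on which H and K have rank one and $\operatorname{Tr}HK=\sigma^2$. On each plane, C has eigenvalues $\pm\sigma$. The operator B has determinant $s^2$ and trace $\theta+s^2/\theta$, so its eigenvalues are $\theta$ and $s^2/\theta$.

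If $\sigma=1$, then H=K on this space, because $C^2+(H-K)^2=1$. There, $B=(1-\alpha)(1-\beta)=\theta$ where $C=1$, and $B=\alpha\beta\ne\theta$ where $C=-1$. The claim follows in both cases.

By theorem 2.2 (iii), the only possible eigenvalue $\theta>s$ of B is $(1-\alpha)(1-\beta)\rho^2$. It occurs exactly when $\rho>\rho_c$, and it is simple. Then (9) gives $\sigma=\Phi_{\alpha,\beta}(\rho)$. Hence

$$\Lambda_j\big(1_\alpha(\Theta(u))+1_\beta(\Theta(v))\big)=1+\Phi_{\alpha,\beta}(\rho_j).\tag{10}$$

For small $\varepsilon>0$, choose real trigonometric polynomials such that

$$1_{\alpha-2\varepsilon}-\varepsilon\le\varphi_-\le1_{\alpha-\varepsilon},\qquad1_{\alpha+\varepsilon}\le\varphi_+\le1_{\alpha+2\varepsilon}+\varepsilon,$$

and likewise $\psi_\pm$ for $\beta$. Let $a_\pm=\varphi_\pm(u)+\psi_\pm(v)$. For large n, we have $S_n(a_-)\le H_n+K_n\le S_n(a_+)$. Theorem 6.1 and (10) give, w.h.p.,

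$$\Phi_{\alpha-2\varepsilon,\beta-2\varepsilon}(\rho_j)-3\varepsilon\le\hat\rho^n_j\le\Phi_{\alpha+2\varepsilon,\beta+2\varepsilon}(\rho_j)+3\varepsilon.$$

Letting $\varepsilon\to0$ proves (i).

For (ii), note that $\hat\rho^n_j$ is nondecreasing in h and k. Since $\Phi_{\alpha,\alpha}(\rho)\to\rho$ as $\alpha\to0$, (i) gives the upper bound. Each fixed entry $\hat\rho^n_{i,l}$ converges to $\mathbb E\{P_i(X)P_l(Y)\}$, by the Glivenko-Cantelli theorem and the law of large numbers. The j-th singular values of the finite corners of this limit matrix increase to $\rho_j$. So $\hat\rho^n_j\ge\rho_j-o_P(1)$ whenever $h,k\to\infty$. ■

The rate in (ii) cannot be improved, since $\Phi_{\alpha,\alpha}(\rho)>\rho$ for $\rho<1$. In case (i), the bias can be removed: $\Phi_{\alpha,\beta}$ is strictly increasing on $[\rho_c,1]$, and inverting it gives a consistent estimator of $\max(\rho_j,\rho_c)$.

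**Theorem 6.3** *Under (H), the convergence (3) holds for every j. Therefore*

$$\frac{\Lambda_j(A_n)-2+\sqrt{(\Lambda_j(A_n)^2-12)_+}}4\xrightarrow{P}\max\Big(\rho_j,\frac{\sqrt3-1}2\Big).$$

**Proof** Let $a=u+u^{-1}+v+v^{-1}$. Then $b(a)=2\sqrt3$ by [18]. Write $z>2\sqrt3$ as $\theta+3/\theta$, with $\theta>\sqrt3$. On the unit circle, set

$$G(x)=\theta+\theta^{-1}-x-x^{-1}>0,\qquad\varphi(x)=\frac{\theta-\theta^{-1}}{G(x)}-1=\sum_{i\ne0}\theta^{-|i|}x^i.$$

In every unitary representation,

$$1-\varphi(u)\varphi(v)=(\theta-\theta^{-1})\,G(u)^{-1}(z-a)\,G(v)^{-1}.$$

Moreover, $\|\varphi\|_2^2=2/(\theta^2-1)<1$ and $\varphi(1)=2/(\theta-1)$. By theorem 2.2 (iii), z is an eigenvalue of $\Theta_\rho(a)$ exactly when $\theta=1+2\rho$, and it is then simple. We conclude by theorem 6.1. ■

## 7 Functional dependence

**Theorem 7.1** *Suppose that (H) holds. Let r be the dimension of the space of centred $g\in L^2(\mu)$ such that $g(X)=g'(Y)$ a.s. for some $g'$. Then r is finite, and the following statements hold.*

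*(i) Let $h,k\to\infty$ with $\limsup(h+k)/n<1$. Then $\hat\rho^n_j\xrightarrow{P}1$ for $1\le j\le r$, and there is $c<1$ such that $\hat\rho^n_{r+1}\le c$ w.h.p.*

*(ii) We have $\Lambda_j(A_n)\xrightarrow{P}4$ if and only if $j\le r$.*

*(iii) If $h+k\ge n$, then $\hat\rho^n_1=1$ for every sample.*

**Proof** The variable g(X) is a function of Y exactly when $\|T^*g\|=\|g\|$ (cf [4], theorem 3.2). As T is compact, r is finite, and $\rho_j=1$ exactly for $j\le r$. So (ii) follows from theorem 6.3. The first part of (i) follows from the lower bound in the proof of theorem 6.2 (ii).

For large n, the point $(h/n,k/n)$ lies below one of finitely many points $(\alpha,\beta)$ with $\alpha,\beta>0$ and $\alpha+\beta<1$. At each of them, $\Phi_{\alpha,\beta}(\rho_{r+1})<1$. Monotonicity in h,k and theorem 6.2 (i) complete the proof of (i).

In (iii), the two spaces of centred scores have dimensions h and k in a space of dimension $n-1$. So they have a common nonzero vector. ■

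## 8 Examples

### 8.1 Normal vectors

Let (X,Y) be bivariate normal, with linear correlation $\rho$ and $0<|\rho|<1$. The density f is unbounded, but it belongs to $L^2$, and $\rho_j=|\rho|^j$ (cf [19]). Take $h=k\sim n/10$. Then $\rho_c=1/3$ and

$$\hat\rho^n_j\xrightarrow{P}\frac{9r_j}{10}+\frac1{10r_j},\qquad r_j=\max(|\rho|^j,1/3).$$

So exactly the coefficients with $|\rho|^j>1/3$ separate from the edge 0.6. The limits are unchanged if X and Y are replaced by their images under arbitrary Borel injections, however irregular.

### 8.2 Heavy tailed densities

The next theorem shows that (H) is the weakest possible bound on the tail of f(X,Y). It does not assert that (H) is necessary for each individual law.

**Theorem 8.1** *Let G be a positive nonincreasing function with $\limsup_{t\to\infty}tG(t)>0$. For every sufficiently small $c>0$, there is a density f with uniform margins and maximal correlation c such that*

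$$\mathbf P\{f(X,Y)>t\}\le G(t)\quad\text{for }t\ge2,$$

*and such that, whenever $h/n\to\alpha>0$, $k/n\to\beta>0$ and $\varepsilon>0$,*

$$\limsup_n\mathbf P\{\hat\rho^n_1>1-\varepsilon,\ \Lambda_1(A_n)>4-\varepsilon\}>0.$$

**Proof** Choose $t_1\ge2$ and $t_{i+1}\ge2t_i$, with $t_iG(t_i)\ge c_0>0$. Let $c\le1/4$ satisfy $8c^2\le c_0$. Take disjoint intervals $E_i\subset[0,1]$ of lengths $c/(t_i-1)$, for $i\ge1$. Their complement $E_0$ has measure at least 1/2. Set

$$f=1-c+c\sum_{i\ge0}|E_i|^{-1}1_{E_i\times E_i}.$$

The margins are uniform. On centred functions, T is c times a nonzero orthogonal projection. So the maximal correlation is c.

We have $f=t_i-c$ on $E_i\times E_i$ for $i\ge1$, and $f\le2$ elsewhere. Let $t\ge2$, and let i be the first index with $t_i>t$. Then

$$\mathbf P\{f(X,Y)>t\}\le\sum_{l\ge i}t_l|E_l|^2\le\frac{8c^2}{t_i}\le G(t_i)\le G(t).$$

Now fix an integer M, take $n=\lceil t_i\rceil$, and let $i\to\infty$. The expected number of observations in $E_i\times E_i$ tends to $c^2$. The expected number with at least one coordinate in $E_i$ is at most $2c+o(1)$. So, with probability at least $\exp(-2c)c^{2M}/M!-o(1)$, exactly M observations lie in $E_i\times E_i$, and no other has a coordinate in $E_i$.

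On this event, these M observations are consecutive in both orders. Their indicator $\phi$, normalized in $\mathbb C^n$, satisfies

$$\|U_n\phi-\phi\|^2=\|V_n\phi-\phi\|^2=2/M.$$

Hence $\langle A_n\phi,\phi\rangle=4-4/M$. By the spectral theorem, $\langle(H_n+K_n)\phi,\phi\rangle\ge2-C/M$ for large n, where C depends only on $\alpha$ and $\beta$. Centring $\phi$ changes it by a vector of norm $\sqrt{M/n}$, which tends to 0. Taking M large proves the theorem. ■
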